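# An Elementary Proof for Linearly Solvable Stochastic Control Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Leong, Horowitz, and Burdick. The setting is a linearly solvable first exit problem with polynomial data, a compact domain, and positive definite costs. The theorem says that a sum of squares relaxation of the linear Hamilton-Jacobi-Bellman equation yields a stochastic control Lyapunov function, and that this function bounds the cost of its own feedback law. The original proof obtains positive definiteness from the optimal value function, by way of dynamic programming and the comparison theorem for viscosity solutions. Here it follows from the fact that a nonconstant monotone polynomial in one variable is strictly monotone. The same argument shows that the Lyapunov function is finite inside the domain, although it can be infinite on the boundary. The original suboptimality bound is also recovered without the comparison theorem, relative to the optimal cost and, when one exists, to a continuous viscosity solution.

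## 1. Introduction

A Lyapunov function certifies stability through two inequalities: it is positive away from the equilibrium, and it does not increase along the dynamics. For polynomial systems, sum of squares (SOS) programming turns the search for such a function into a convex problem [12]. Convexity is generally lost when a controller must be found at the same time.

Linearly solvable systems are an exception. For these systems, the logarithmic transformation studied by Fleming [4], Kappen [7], and Todorov [13] makes the Hamilton-Jacobi-Bellman (HJB) equation linear. Horowitz and Burdick [6] used SOS programming to enclose its solution between polynomials $\Psi_l$ and $\Psi_u$. Leong, Horowitz, and Burdick then proved that $V_u=-\lambda\log\Psi_l$ is a stochastic control Lyapunov function (SCLF) [11, Thm. 23]. They accompanied this main theorem with bounds on the error of $V_u$ and on the closed loop cost [11, Thms. 21 and 26].

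The only earlier proof known to the present author is the one in [11] and its conference version [10]. It assumes that the HJB equation has a unique viscosity solution $V^*$, and identifies $V^*$ with the optimal cost by dynamic programming. It then argues that the optimal cost is positive definite, and transfers this property to $V_u$ with the comparison theorem of Crandall, Ishii, and Lions [3, Thm. 3.3]. That theorem rests on doubling of variables and the maximum principle for semicontinuous functions. As stated, it also needs a zeroth order coefficient bounded away from zero, whereas the coefficient here vanishes at the origin.

This paper replaces that chain with one observation. Along a ray from the origin, $\Psi_l$ is a nonconstant polynomial that does not increase inside the domain. It therefore lies strictly between its boundary values, and so $0<\Psi_l<1$. The upper inequality is positive definiteness of $V_u$. The lower one shows that the logarithm is defined, which [11] leaves implicit. The chain rule then completes the proof of the SCLF theorem, with no reference to $V^*$. The error bound does involve $V^*$, but the two polynomials are admissible test functions, so the definition of a viscosity solution is enough.

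The contribution is the ray argument and the shorter route it opens. The other ingredients are standard. Comparison is well known to be easier when one function is smooth (see [8]), and [6, Thm. 5] uses the classical maximum principle for a smooth exact solution. The chain rule and Itô steps are those of [11] and of classical verification theory [5], with stopping times supplied here; see [2, Prop. 2.2] for a recent account. The stability corollary uses the supermartingale method of [9]. Positivity of a Lyapunov candidate has also been deduced from derivative conditions in deterministic SOS analysis [1].

Section 2 fixes the setting, and Section 3 lists the constraints of the relaxation. Section 4 contains the proof. Section 5 removes the assumption that a viscosity solution exists from the error bound. Section 6 gives an example, and Section 7 concludes.

## 2. Background

This section recalls the control problem of [11] and the definitions needed to state the results.

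### 2.1. Notation

Let $\Omega\subset\mathbb R^n$ be compact, with $0\in\Omega$. As in [11, Secs. 2.2 and 6], the origin counts as part of the boundary. Accordingly, set
$$\Gamma=\partial\Omega\cup\{0\},\qquad D=\Omega\setminus\Gamma .$$
The set $D$ is open and bounded, and $\partial D\subset\Gamma$.

A function on $\Omega$ is *positive definite* if it is zero at the origin and positive elsewhere. The class $\mathcal K$ consists of the continuous nondecreasing functions $\mu:[0,\infty)\to[0,\infty)$ that vanish exactly at $0$. Write $|u|_R^2=u^\top Ru$ and $s\wedge t=\min\{s,t\}$, and let $-\log0=+\infty$.

### 2.2. Linear HJB Equation

The system is
$$dx_t=\big(f(x_t)+G(x_t)u_t\big)\,dt+B(x_t)\,d\omega_t, \tag{1}$$
where $f,G,B$ are polynomial and $\omega$ is a Brownian motion with covariance $\Sigma_\epsilon$. Trajectories are stopped at the first time $T\in[0,\infty]$ at which they meet $\Gamma$. The cost of a control is
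$$J(x_0,u)=\mathbb E\Big[\phi(x_T)\mathbf 1_{\{T<\infty\}}+\int_0^T r(x_t,u_t)\,dt\Big],\qquad r(x,u)=q(x)+\tfrac12|u|_R^2 .$$
Here $q$ and $\phi$ are polynomials that are positive definite on $\Omega$, and $R$ is a symmetric positive definite matrix.

Throughout, the problem is assumed to be *linearly solvable*: for some $\lambda>0$,
$$\Sigma:=B\Sigma_\epsilon B^\top=\lambda\,GR^{-1}G^\top. \tag{2}$$
The uncontrolled and controlled generators are
$$\mathcal Lw=f^\top\nabla w+\tfrac12\operatorname{Tr}(\Sigma\nabla^2w),\qquad L^uw=\mathcal Lw+(\nabla w)^\top Gu .$$
In terms of the *desirability* $\Psi=e^{-V/\lambda}$, the HJB equation reads
$$\lambda\mathcal L\Psi=q\Psi\ \text{ in }D,\qquad \Psi=\psi:=e^{-\phi/\lambda}\ \text{ on }\Gamma. \tag{3}$$
Note that $\psi(0)=1$, and that $0<\psi<1$ on $\Gamma\setminus\{0\}$.

**Definition 1** ([3, Sec. 2]). A continuous function $\Psi^*$ on $\Omega$ is a *viscosity solution* of (3) if $\Psi^*=\psi$ on $\Gamma$ and, for every $w\in C^2(D)$,

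- $q\Psi^*\le\lambda\mathcal Lw$ at each local maximum of $\Psi^*-w$ in $D$;
- $q\Psi^*\ge\lambda\mathcal Lw$ at each local minimum of $\Psi^*-w$ in $D$.

The existence of $\Psi^*$ is a standing assumption in [11]. Here it is needed only for statements that mention $\Psi^*$ or $V^*=-\lambda\log\Psi^*$.

### 2.3. Stochastic Control Lyapunov Functions

**Definition 2.** Let $\mathcal V:\Omega\to[0,\infty]$ be continuous, finite in the interior of $\Omega$, and $C^2$ wherever it is finite. It is an *SCLF* for (1) if

- $\mathcal V(0)=0$ and $\mathcal V(x)\ge\mu(|x|)$ on $\Omega$ for some $\mu\in\mathcal K$;
- some feedback $u$ gives $L^u\mathcal V\le0$ at every $x\ne0$ where $\mathcal V$ is finite.

For finite $\mathcal V$, this is the time-invariant case of [11, Def. 3]. Infinite boundary values are admitted because the program of [11] can return them, as Section 6 shows.

## 3. SOS Relaxation of the HJB Equation

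For the rest of the paper, fix polynomials $\Psi_l,\Psi_u$ and a number $\epsilon$ such that
$$q\Psi_l\le\lambda\mathcal L\Psi_l\ \text{ on }\Omega, \tag{C1}$$
$$0\le\Psi_l\le\psi\ \text{ on }\Gamma,\qquad\Psi_l(0)=1, \tag{C2}$$
$$x^\top\nabla\Psi_l\le0\ \text{ on }\Omega, \tag{C3}$$
$$\lambda\mathcal L\Psi_u\le q\Psi_u\ \text{ on }\Omega,\qquad\psi\le\Psi_u\ \text{ on }\Gamma, \tag{C4}$$
$$\Psi_u-\Psi_l\le\epsilon\ \text{ on }\Omega. \tag{C5}$$

The program [11, (13)] minimizes $\epsilon$ under these constraints, except that it strengthens (C3) by requiring each term $x^i\partial_{x^i}\Psi_l$ to be nonpositive. The SOS program [11, (14)] further requires an algebraic certificate for each inequality. The results below therefore cover every feasible point of either program, in every degree.

The approximate value function and its feedback are
$$V_u=-\lambda\log\Psi_l,\qquad u^\epsilon=-R^{-1}G^\top\nabla V_u .$$

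## 4. Analysis

The main theorem is Theorem 7, which depends only on Lemmas 3 and 6. Theorems 5 and 8 are the accompanying error and cost bounds.

### 4.1. Bounds on the Approximate Desirability Functions

**Lemma 3.** *$0<\Psi_l<1$ on $D$.*

*Proof.* Fix $x\in D$ and put $p(t)=\Psi_l(tx)$. Let $(a,b)$ be the component containing $1$ of the bounded open set $\{t>0: tx\in D\}$. Then $ax\in\Gamma$ and $bx\in\Gamma\setminus\{0\}$.

By (C3), $p'\le0$ on $(a,b)$. By (C2), $p(b)\le\psi(bx)<1=p(0)$, so the polynomial $p$ is not constant and $p'$ has finitely many zeros. Hence $p$ is strictly decreasing on $[a,b]$, and (C2) gives
$$1\ge p(a)>p(1)>p(b)\ge0.\qquad\square$$

The segment from $0$ to $x$ may leave $\Omega$, so no convexity or connectedness is required.

**Proposition 4.** *If $\Psi^*$ is a viscosity solution of (3), then $\Psi_l\le\Psi^*\le\Psi_u$ on $\Omega$.*

*Proof.* Let $z$ maximize $\Psi^*-\Psi_u$ over $\Omega$. If $z\in\Gamma$, the maximum is nonpositive by (C4). If $z\in D$, then Definition 1 with $w=\Psi_u$, followed by (C4), gives
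$$q\Psi^*\le\lambda\mathcal L\Psi_u\le q\Psi_u\quad\text{at }z.$$
Since $q(z)>0$, the maximum is again nonpositive.

Likewise, $\Psi^*-\Psi_l\ge0$ on $\Gamma$ by (C2), and at a minimizer of $\Psi^*-\Psi_l$ in $D$ one has $q\Psi^*\ge\lambda\mathcal L\Psi_l\ge q\Psi_l$. $\square$

### 4.2. Error of the Approximate Value Function

**Theorem 5.** *Suppose that $\Psi^*$ is a viscosity solution of (3), and let $\eta=e^{-\|V^*\|_\infty/\lambda}$. Then, on $\Omega$,*
$$V^*\le V_u\le V^*-\lambda\log\Big(1-\min\Big\{1,\frac\epsilon\eta\Big\}\Big). \tag{4}$$

*Proof.* We have $\Psi^*\ge\Psi_l>0$ on $D$ and $\Psi^*=\psi>0$ on $\Gamma$. Thus $V^*$ is finite and continuous, and $\Psi^*\ge\eta>0$. Proposition 4 and (C5) give $\epsilon\ge0$ and
$$\Psi^*\ge\Psi_l\ge\max\{0,\Psi^*-\epsilon\}\ge\Psi^*\big(1-\min\{1,\epsilon/\eta\}\big).$$
Apply $-\lambda\log$. $\square$

### 4.3. The Approximate Value Function Is an SCLF

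The next identity is the usual computation behind the logarithmic transformation.

**Lemma 6.** *Let $\Psi$ be positive and $C^2$ near a point $x\in\Omega$. Put $V=-\lambda\log\Psi$ and $v=-R^{-1}G^\top\nabla V$. Then, at $x$ and for every control value $u$,*
$$L^uV+r(x,u)=q-\frac{\lambda\mathcal L\Psi}{\Psi}+\tfrac12|u-v|_R^2 .$$

*Proof.* The chain rule for $\Psi=e^{-V/\lambda}$ and condition (2) give
$$-\frac{\lambda\mathcal L\Psi}{\Psi}=\mathcal LV-\frac1{2\lambda}(\nabla V)^\top\Sigma\nabla V=\mathcal LV-\tfrac12|v|_R^2 .$$
Substitute this into $L^uV=\mathcal LV-v^\top Ru$ and add $q+\frac12|u|_R^2$. $\square$

**Theorem 7.** *Under (C1)–(C3), $V_u$ is an SCLF in the sense of Definition 2. It is finite except at the zeros of $\Psi_l$ on $\partial\Omega$, if there are any. Wherever it is finite,*
$$L^{u^\epsilon}V_u\le-r(x,u^\epsilon), \tag{5}$$
*and the right side is negative for $x\ne0$.*

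*Proof.* By Lemma 3 and (C2), $V_u:\Omega\to[0,\infty]$ is continuous, positive definite, and finite on $D\cup\{0\}$. It is smooth wherever $\Psi_l>0$. At such points, Lemma 6 with $u=v=u^\epsilon$ and (C1) give (5).

The class $\mathcal K$ bound follows from compactness. Take
$$\mu(s)=\min_{y\in\Omega}\big[V_u(y)+\max\{s-|y|,0\}\big].$$
This function is nondecreasing and 1-Lipschitz, with $\mu(0)=0$ and $\mu(|x|)\le V_u(x)$. For $s>0$ the two terms in brackets never vanish together, so $\mu(s)>0$. $\square$

### 4.4. Bound on the Closed Loop Cost

**Theorem 8.** *Under (C1)–(C3), for every $x_0\in\Omega$ the system (1) with feedback $u^\epsilon$ has a solution up to time $T$, and*
$$J(x_0,u^\epsilon)\le V_u(x_0).$$
*If (C4) and (C5) also hold and (3) has a viscosity solution, then*
$$J(x_0,u^\epsilon)\le V_u(x_0)\le V^*(x_0)-\lambda\log\Big(1-\min\Big\{1,\frac\epsilon\eta\Big\}\Big).$$

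*Proof.* By (C2), $V_u\ge\phi$ on $\Gamma$, which settles the case $x_0\in\Gamma$. Let $x_0\in D$. The closed loop coefficients are smooth on the open set $\{\Psi_l>0\}$, so a unique solution exists up to its exit from any compact subset of that set.

For $k>V_u(x_0)$, let $\tau_k$ be the first time that $x_t\in\Gamma$ or $V_u(x_t)=k$. Up to $\tau_k$ the state stays in the compact set $\{x\in\Omega:V_u\le k\}$, so the stochastic integral in Itô's formula has a bounded integrand. By (5),
$$\mathbb E\Big[V_u(x_{t\wedge\tau_k})+\int_0^{t\wedge\tau_k}r(x_s,u^\epsilon(x_s))\,ds\Big]\le V_u(x_0). \tag{6}$$
Both terms are nonnegative. Markov's inequality and $t\to\infty$ therefore give
$$\mathbb P\{\tau_k<\infty,\ V_u(x_{\tau_k})=k\}\le V_u(x_0)/k. \tag{7}$$

Hence almost every path fails to reach some level $k$. Such a path is defined up to $T$, and it has $\tau_k=T$ for all large $k$. Now let $t=k\to\infty$ in (6). Since $V_u\ge0$ on $\Omega$ and $V_u\ge\phi$ on $\Gamma$, Fatou's lemma gives $J(x_0,u^\epsilon)\le V_u(x_0)$. The last assertion follows from Theorem 5. $\square$

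This completes the proof of Theorems 21, 23, and 26 of [11]. Stability follows from the same estimates.

**Corollary 9.** *Under (C1)–(C3), the stopped closed loop trajectory satisfies*
$$\mathbb P\Big\{\sup_t|x_t|>\rho\Big\}\le\frac{V_u(x_0)}{\mu(\rho)}\qquad(\rho>0).$$
*This bound tends to zero as $x_0\to0$, so the origin is stable in probability. Moreover, $x_t\to0$ almost surely on $\{T=\infty\}$. If the origin is an interior point of $\Omega$, then $\mathbb P\{x_t\to0\}\to1$ as $x_0\to0$, so the origin is asymptotically stable in probability.*

*Proof.* The bound is trivial if $x_0\in\Gamma$ or $\mu(\rho)\le V_u(x_0)$. Otherwise it follows from (7) with $k=\mu(\rho)$.

For $x_0\in D$, Itô's formula and (5) show that each $V_u(x_{t\wedge\tau_k})$ is a bounded supermartingale. Hence $V_u(x_t)$ converges almost surely. On $\{T=\infty\}$, Theorem 8 gives $\int_0^\infty q(x_t)\,dt<\infty$ almost surely, so $x_t\to0$ along a sequence of times tending to infinity. The limit of $V_u(x_t)$ is then zero, and $\mu(|x_t|)\le V_u(x_t)$ forces $x_t\to0$.

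Finally, choose $\rho$ so that the ball $\{|x|\le\rho\}$ lies in the interior of $\Omega$. A path that stays in this ball either stops at the origin or has $T=\infty$. Thus $\mathbb P\{x_t\to0\}\ge1-V_u(x_0)/\mu(\rho)$. $\square$

In particular, $\phi(x_t)\to0$ along almost every closed loop path that never stops. This agrees with the zero terminal cost assigned to such paths in Section 2.2.

## 5. The Error Bound Without Viscosity Solutions

In [11], $V^*$ denotes both the solution of the HJB equation and the optimal cost. This section proves the error bound directly for the optimal cost, so that neither reading depends on dynamic programming.

Call a progressively measurable control *admissible* if (1) has a continuous solution up to $T$. Let $\widehat V(x_0)$ be the infimum of $J(x_0,u)$ over admissible controls.

**Proposition 10.** *Under (C1)–(C5), $\Psi_l\le e^{-\widehat V/\lambda}\le\Psi_u$ on $\Omega$. Consequently, (4) holds with $\widehat V$ in place of $V^*$ and with $\eta=e^{-\|\widehat V\|_\infty/\lambda}$, whether or not (3) has a solution. If $\eta=0$, the upper bound is read as $+\infty$.*

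*Proof.* Theorem 8 gives $\widehat V\le V_u$, which is the first inequality.

For the second, note first that $\Psi_u\ge0$. Indeed, $\Psi_u>0$ on $\Gamma$, and at a minimizer in $D$ one has $0\le\lambda\mathcal L\Psi_u\le q\Psi_u$. For $\delta>0$, the function $W=-\lambda\log(\Psi_u+\delta)$ is therefore smooth near $\Omega$. By (C4) and Lemma 6,
$$W(0)<0,\qquad W\le\phi\ \text{ on }\Gamma,\qquad L^uW+r(x,u)\ge0\ \text{ on $\Omega$, for all }u.$$

Take an admissible control of finite cost, and let $\tau\le T$ be the first time that $x_t\in\Gamma$ or $W(x_t)\le0$. Before $\tau$ the state avoids a fixed neighborhood of the origin, so $q(x_t)$ is bounded below by a positive constant. Finite cost then forces $\tau<\infty$ almost surely. Itô's formula up to $t\wedge\tau$, followed by $t\to\infty$ with $W$ bounded, gives
$$W(x_0)\le\mathbb E\Big[W(x_\tau)+\int_0^\tau r(x_t,u_t)\,dt\Big]\le J(x_0,u).$$
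The last step holds because either $\tau=T$ and $W(x_\tau)\le\phi(x_T)$, or $W(x_\tau)\le0$. Taking the infimum over $u$ and letting $\delta\to0$ yields $e^{-\widehat V/\lambda}\le\Psi_u$.

The displayed chain in the proof of Theorem 5 now applies with $e^{-\widehat V/\lambda}$ in place of $\Psi^*$. $\square$

## 6. Example

A scalar system shows why Definition 2 allows infinite boundary values. Take $\Omega=[-1,1]$, $q=\phi=x^2$, $R=\Sigma_\epsilon=\lambda=1$, and
$$dx=(-x+xu)\,dt+x\,d\omega .$$

A polynomial of degree at most two that satisfies (C2) and (C3) has the form $\Psi_l=1-cx^2$ with $c\le1$. Since $\mathcal L\Psi_l=cx^2$, condition (C1) near the origin requires $c\ge1$. The only candidate is thus $\Psi_l=1-x^2$. It is feasible, together with $\Psi_u=1$ and $\epsilon=1$, because
$$\mathcal L\Psi_l-q\Psi_l=x^4,\qquad q\Psi_u-\mathcal L\Psi_u=x^2,\qquad \epsilon-\Psi_u+\Psi_l=1-x^2 .$$

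The degree two program therefore returns
$$V_u=-\log(1-x^2),\qquad u^\epsilon=-\frac{2x^2}{1-x^2},$$
and both are unbounded near $\pm1$. Nevertheless, by (7) and Corollary 9, a trajectory from $|x_0|<1$ almost surely avoids $\pm1$ and converges to the origin. By Theorem 8, its expected cost is at most $-\log(1-x_0^2)$.

## 7. Conclusion

The SCLF theorem of [11] follows from the constraints on $\Psi_l$ alone. Restriction to a ray gives positive definiteness and interior finiteness, and the chain rule gives the decrease condition. Itô's formula then bounds the cost, and inspection of one maximum and one minimum bounds the error with the original constant. No step uses the viscosity comparison theorem or the dynamic programming principle. The extension in [11, Sec. 5] to systems that violate (2) is a separate statement and has not been treated here.
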